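# Superlinear Convergence from Function Values for Every Solvable Continuous Subanalytic Complementarity or Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a deterministic method that uses only function values and converges to a global minimizer of any continuous subanalytic function on $\mathbb R^n$ that has one. For all large $N$, its error after $N$ evaluations is at most $\exp(-\tau^N)$, where $\tau>1$ depends on the problem. The same holds for solvable nonlinear complementarity problems and systems of equations with continuous subanalytic data. We do not assume differentiability, Lipschitz continuity, nonsingularity, a Lipschitzian error bound or an isolated solution. For deterministic methods, the bound has the best possible form, and $\tau$ cannot be independent of the problem. The result is asymptotic: the method has a finite but uncontrolled initial phase, and an iteration costs a multiple of $2^n$ evaluations. We remove the factor $2^n$ for monotone equations and for $P_0$ complementarity problems with bounded solution set.

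**Key words:** nonsmooth systems; nonlinear complementarity problems; derivative-free methods; singular solutions; subanalytic functions; global convergence; superlinear convergence

## 1 Introduction

Given a continuous map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

For $\lambda\in(0,4)$, the function $\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b$ of Kanzow and Kleinmichel [1] turns (1) into the nonsmooth system

$$\Phi_\lambda(x)=\big(\varphi_\lambda(x_i,F_i(x))\big)_{i=1}^n=0. \tag{2}$$

If (1) is solvable, its solutions are the global minimizers of $\|\Phi_\lambda\|$.

Arenas, Martínez and Pérez [2] solve (2) with least change secant updates in place of derivatives. Their theory is local. It assumes that $F'$ is Lipschitz and that certain limiting Jacobians of $\Phi_\lambda$ are nonsingular. Behind their work lies a general question: what must be assumed in order to converge superlinearly from function values alone?

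The classical answers require a regular solution. Ip and Kyparisis [3] proved superlinear convergence of Broyden's method under strong differentiability at the solution, a condition that Qi [4] weakened. Sun and Han [5] use the structure of the equation instead. Potra, Qi and Sun [6] treat scalar and composite semismooth equations. Locally Lipschitz subanalytic maps are semismooth [7], so Newton's method applies to them when generalized Jacobians are available and nonsingular. The scheme of Themelis and Patrinos [8] replaces nonsingularity by a Lipschitzian error bound.

Superlinear methods for nonsmooth minimization need more information than values. The method of Mifflin and Sagastizábal [9] uses subgradients, and its rate counts serious steps. Charisopoulos and Davis [10] need subgradients, linear growth and the optimal value. Gebken and Ulbrich [11] use higher-order expansions of the smooth pieces of the objective.

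For singular solutions, the closest work is the power series endgame of Morgan, Sommese and Wampler [12], which extrapolates a homotopy path of an analytic system. A recent superlinear endgame for polynomial systems of corank one is given in [13]. Analyticity of a path also underlies high-order interior point methods for degenerate linear complementarity problems [14]. Some hypothesis of this kind is needed, since bisection is asymptotically nearly optimal for $C^\infty$ functions with zeros of arbitrary multiplicity [15].

In this work we prove that continuity, subanalyticity and the existence of a solution suffice. A single algorithm reaches accuracy $\varepsilon$ on every such problem with $O(\log\log(1/\varepsilon))$ evaluations, with constants that depend on the problem (Theorem 4.1). To our knowledge, no superlinear method was known for this whole class, even with access to generalized derivatives.

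The starting point is a device used in [2]: limiting Jacobians are computed along a ray $x+\varepsilon z$ that avoids the kinks. An algorithm cannot follow such a ray from the unknown solution. We show that it can follow a substitute. Every problem in our class admits an auxiliary system, built from differences of function values, that is smooth and nonsingular along a path ending at a solution (Theorem 2.1). This reformulation is the main new ingredient. We combine it with three known ideas: generic homotopies [16], extrapolation of the path [12], and enumeration of unknown parameters, as in universal search [17].

Section 2 gives the reformulation. Section 3 presents a local algorithm and its convergence theory. Section 4 makes the algorithm global and proves the main theorem. Section 5 treats cases with a smaller auxiliary system and proves the lower bound. Section 6 contains conclusions.

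Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces. Arithmetic is exact. "For small $s$" means for all sufficiently small $s>0$.

## 2 Reformulation as a system with a regular path

### 2.1 Subanalytic functions

A map is *subanalytic* if its graph is a subanalytic set. Continuous subanalytic maps between Euclidean spaces are closed under composition. They include analytic maps and continuous semialgebraic maps, such as $\varphi_\lambda$, maxima, positive rational powers of $|t|$, and eigenvalues of symmetric matrices.

We call globally subanalytic sets and maps *definable*. A continuous map on $\mathbb R^n$ is subanalytic exactly when its restriction to every compact box is definable. We use the following standard facts [18], [19], [20].

**F1.** A set described by a first-order formula involving polynomials and definable sets is definable. A definable family of nonempty sets has a definable selection.

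**F2.** A definable map on an open subset of $\mathbb R^m$ is $C^1$ outside a relatively closed definable set of dimension less than $m$. Definable maps do not raise dimension. A definable subset of $\mathbb R^m$ has dimension less than $m$ exactly when it has measure zero. If $A\ne\emptyset$ is definable, then $\dim(\overline A\setminus A)<\dim A$.

**F3.** Given finitely many definable subsets of $\mathbb R^n$, there are finite partitions of $\mathbb R^0,\dots,\mathbb R^n$ into definable *cells* such that each given set is a union of cells. For each cell $C\subseteq\mathbb R^{j-1}$, the cells in $C\times\mathbb R$ are the graphs of finitely many continuous functions $\xi_1<\dots<\xi_l$ on $C$ and the bands that these graphs cut out.

**F4.** If $\gamma:(0,\varepsilon)\to\mathbb R^m$ is bounded and definable, there is an integer $q\ge1$ such that $\gamma(s^q)$ agrees, for small $s$, with a function analytic at $0$.

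**Lemma 2.1.** *Let $A\subseteq(0,1)^2$ be definable. Suppose that for each small $s$ we have $(s,t)\in A$ for small $t$. Then there is an integer $a\ge1$ such that $(s,t)\in A$ whenever $s$ is small and $0<t\le s^a$.*

*Proof.* The function $\rho(s)=\sup\{t\le1:\{s\}\times(0,t)\subseteq A\}$ is definable, bounded and positive for small $s$. By F4, there is an integer $a\ge 1$ with $\rho(s)>s^a$ for small $s$. ∎

### 2.2 Regular paths

Let $\Omega\subseteq\mathbb R^m$ be open. A *regular path* of $\Psi:\Omega\times(0,1)\to\mathbb R^m$ is a curve $U$, analytic at $0$, such that for small $s$:

- $U(s)\in\Omega$ and $\Psi(U(s),s)=0$;
- $\Psi(\cdot,s)$ is $C^1$ near $U(s)$, and its Jacobian $J(s)$ at $U(s)$ is nonsingular.

Nothing is required of $\Psi$ at $s=0$. The next lemma shows that solvability for an open set of right-hand sides is enough to produce such a path.

**Lemma 2.2.** *Let $\Theta:\Omega\times(0,1)\to\mathbb R^m$ be definable, and let $W\subseteq\Omega\times(0,1)$ be bounded and definable. Suppose that for every $\kappa\in(1,2)^m$ and small $s$, the equation $\Theta(u,s)=\kappa$ has a solution with $(u,s)\in W$. Then, for every $\kappa\in(1,2)^m$ outside a closed set of measure zero, there is an integer $q\ge1$ such that*

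$$\Psi(u,s)=\Theta(u,s^q)-\kappa \tag{3}$$

*has a regular path with $(U(s),s^q)\in W$ for small $s$. In particular, $\kappa$ can be chosen rational.*

*Proof.* Let $Z$ be the set of $(u,s)$ such that $\Theta(\cdot,s)$ is not $C^1$ near $u$ or has a singular Jacobian at $u$. Put

$$S=\{(\Theta(u,s),s):(u,s)\in Z\}.$$

Both sets are definable. For fixed $s$, the image of the nonsmooth points has measure zero by F2. The image of the singular points has measure zero by Sard's theorem. By Fubini's theorem $S$ has measure zero, so $\dim S\le m$.

The closed set $S_0=\{\kappa:(\kappa,0)\in\overline S\}$ satisfies $S_0\times\{0\}\subseteq\overline S\setminus S$. Hence it has measure zero in $\mathbb R^m$, by F2.

Take $\kappa\in(1,2)^m\setminus S_0$. For small $s$ we have $(\kappa,s)\notin S$, so no solution of $\Theta(u,s)=\kappa$ lies in $Z$. By F1, choose a definable curve of solutions $\gamma(s)$ with $(\gamma(s),s)\in W$. It is bounded, and F4 gives the path $U(s)=\gamma(s^q)$. ∎

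### 2.3 The auxiliary system

Let $f:\mathbb R^n\to\mathbb R$ be continuous and subanalytic, and suppose that it attains its infimum $f^*$. For an integer $R\ge1$, let $\pi$ be the coordinatewise projection onto $[-R,R]^n$, and put

$$g(x)=f(\pi(x))+\|x-\pi(x)\|.$$

The function $g$ is continuous, definable and coercive. If the box contains a global minimizer of $f$, then $\min g=f^*$ and every minimizer of $g$ minimizes $f$.

For $n=1$, our system prescribes a very small value for the difference $g(u)-g(u+h)$. It has a solution for which $u$ and $u+h$ lie on opposite sides of a minimizer. For general $n$, we repeat this construction in each coordinate, along a binary tree.

There is one unknown $u_w\in\mathbb R$ for each binary word $w$ of length $|w|<n$, so there are $m=2^n-1$ unknowns. Given positive integers $a_j,b_j$, put $h_j=s^{a_j}$ and $\sigma_j=s^{b_j}$ for $j=1,\dots,n$. Starting from the point $y_\emptyset$ of $\mathbb R^0$, define $y_w\in\mathbb R^{|w|}$ by

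$$y_{w0}=(y_w,\,u_w),\qquad y_{w1}=(y_w,\,u_w+h_j),\qquad j=|w|+1. \tag{4}$$

Let $\overline w$ denote $w$ padded with zeros to length $n$. Define

$$\Theta_w(u,s)=\frac{g(y_{\overline{w0}})-g(y_{\overline{w1}})}{\sigma_j},\qquad j=|w|+1. \tag{5}$$

One value of $\Theta$ costs $2^n$ values of $f$. Write $x(u)=y_{0\cdots0}=(u_\emptyset,u_0,u_{00},\dots)\in\mathbb R^n$.

**Theorem 2.1.** *Let $f$ be continuous and subanalytic, with a global minimizer in $[-R,R]^n$. There are positive integers $a_j,b_j$ and a rational $\kappa\in(1,2)^m$ such that $\Psi=\Theta-\kappa$ has a regular path $U$ for which $x(U(0))$ is a global minimizer of $f$.*

*Proof.* **Step 1: partial minima.** For $0\le j\le n$ and $y\in\mathbb R^j$, let

$$g_j(y)=\min\{g(y,z):z\in\mathbb R^{n-j}\}.$$

These functions are definable. They are continuous because $g$ is continuous and coercive. We have $g_0=f^*$ and $g_n=g$.

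For $y\in\mathbb R^{j-1}$, let $\theta_j(y)$ be the smallest global minimizer of $g_j(y,\cdot)$, and put

$$d_j(y,t)=g_j(y,\theta_j(y)+t)-g_{j-1}(y).$$

Then

$$d_j\ge0,\qquad d_j(y,0)=0,\qquad d_j(y,t)>0\ \text{ for }t<0. \tag{6}$$

Apply F3 to the sets $\operatorname{graph}(\theta_j)\times\mathbb R^{n-j}$. Over each cell $C$ of $\mathbb R^{j-1}$, the graph of $\theta_j$ is then a cell. Thus $\theta_j$ is continuous on $C$, and $d_j$ is continuous on $C\times\mathbb R$.

Put $C_\emptyset=\mathbb R^0$. For $|w|=j-1$, let $C_{w0}$ and $C_{w1}$ be the bands over $C_w$ immediately below and immediately above the graph of $\theta_j$.

**Step 2: choice of scales.** Put $\sigma_0=s$. We choose positive numbers in the order $h_1,\sigma_1,\delta_1,h_2,\sigma_2,\delta_2,\dots$. Along with them we define intervals $I_j=[\delta_j,h_j-\delta_j]$ and sets $K_\emptyset=\mathbb R^0$,

$$K_{w0}=\{(y,\theta_j(y)-t):y\in K_w,\ t\in I_j\},\qquad K_{w1}=\{(y,\theta_j(y)+t):y\in K_w,\ t\in I_j\}.$$

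Suppose that $K_w$ is a compact subset of $C_w$ for every $w$ of length $j-1$. For all these $w$ and all $y\in K_w$, we require the following.

1. For $0<t\le h_j$, we have $(y,\theta_j(y)-t)\in C_{w0}$, $(y,\theta_j(y)+t)\in C_{w1}$ and $d_j(y,\pm t)\le\sigma_{j-1}/(2n)$.
2. $\sigma_j\le\sigma_{j-1}$ and $d_j(y,-h_j)\ge4\sigma_j$.
3. $\delta_j<h_j/2$, $\ d_j(y,\pm\delta_j)\le\sigma_j/2$ and $d_j(y,-h_j+\delta_j)\ge3\sigma_j$.

By compactness, continuity and (6), condition 1 holds for all sufficiently small $h_j$. Once $h_j$ is fixed, condition 2 holds for all sufficiently small $\sigma_j$. Once $\sigma_j$ is fixed, condition 3 holds for all sufficiently small $\delta_j$. The sets $K_{w0}$ and $K_{w1}$ are then compact subsets of $C_{w0}$ and $C_{w1}$, so the construction continues.

If the earlier quantities are integer powers of $s$, each condition is definable in $s$ and in the quantity being chosen. Applying Lemma 2.1 at each of the $3n$ choices, we may take all the quantities to be positive integer powers of $s$, with conditions 1–3 valid for small $s$. This fixes the exponents in (4) and (5).

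**Step 3: solvability.** Fix a small $s$. For $t=(t_w)$ in the box $\prod_{|w|<n}I_{|w|+1}$, define $u$ recursively by (4) and

$$u_w=\theta_j(y_w)-t_w,\qquad j=|w|+1.$$

Both $t_w$ and $h_j-t_w$ belong to $I_j$. By induction, $y_w\in K_w$ for every word $w$, and $u$ depends continuously on $t$.

If a word $v$ of length $i$ extends $v'$ by one letter, condition 1 gives

$$0\le g_i(y_v)-g_{i-1}(y_{v'})\le\frac{\sigma_{i-1}}{2n}.$$

Summing along a branch, we obtain

$$0\le g(y_\ell)-g_j(y_v)\le\sigma_j/2 \tag{7}$$

whenever $|v|=j$ and $\ell$ is a word of length $n$ that extends $v$. Consequently, for $|w|=j-1$,

$$\big|\,\sigma_j\Theta_w-d_j(y_w,-t_w)+d_j(y_w,h_j-t_w)\,\big|\le\sigma_j/2 .$$

By condition 3 and (6), it follows that

$$\Theta_w\le1\ \text{ if }t_w=\delta_j,\qquad \Theta_w\ge2\ \text{ if }t_w=h_j-\delta_j.$$

The Poincaré–Miranda theorem [21] states that a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if each component is nonpositive on the corresponding lower face and nonnegative on the upper face. Hence $\Theta(u,s)=\kappa$ is solvable for every $\kappa\in(1,2)^m$. By (7) with $j=0$, the solution lies in

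$$W=\{(u,s):0<s<1,\ g(y_\ell)\le f^*+s\text{ for all }|\ell|=n\}.$$

**Step 4: regularity.** The set $W$ is definable. It is bounded because $g$ is coercive and every $u_w$ is a coordinate of some $y_\ell$. Apply Lemma 2.2 with $\Omega=\mathbb R^m$. Replacing $s$ by $s^q$ only multiplies the exponents $a_j,b_j$ by $q$. The resulting path satisfies $g(x(U(s)))\le f^*+s^q$, and letting $s\to0$ completes the proof. ∎

## 3 Algorithm and convergence theory

The following algorithm computes the endpoint of a regular path. Its corrector is a quasi-Newton iteration whose matrix is determined by $m$ secant equations. We write $e_1,\dots,e_m$ for the canonical basis.

**Algorithm 1.** Given an integer $M\ge1$, a number $r_0\in(0,\tfrac12]$ and a polynomial map $P_0:\mathbb R\to\mathbb R^m$, put $D=2M+1$. For $k=0,1,\dots$:

1. At each node $s=ir_k/D$, $i=1,\dots,D$, set $u^0=P_k(s)$ and compute

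$$Be_j=\frac{\Psi(u^0+r_k^Me_j,s)-\Psi(u^0,s)}{r_k^M},\qquad j=1,\dots,m,$$

$$u^{l+1}=u^l-B^{-1}\Psi(u^l,s),\qquad l=0,\dots,M.$$

2. Let $P_{k+1}$ be the polynomial of degree less than $D$ that takes the computed value $u^{M+1}$ at each node.
3. Set $r_{k+1}=r_k^2$.

An iteration uses $(2M+1)(m+M+1)$ values of $\Psi$.

### 3.1 Local assumptions

**H1.** The map $\Psi:\Omega\times(0,1)\to\mathbb R^m$ is definable.

**H2.** It has a regular path $U$.

**H3.** Every value of $\Psi$ used in iteration $k$ has an error of norm at most $r_k^{4M}$.

### 3.2 A local convergence theory

The system may degenerate as $s\to0$. The first lemma shows that it does so at most polynomially.

**Lemma 3.1.** *Under H1 and H2, there is an integer $M_0\ge1$ such that, for small $s$, the map $\Psi(\cdot,s)$ is defined and $C^1$ near the ball $\|u-U(s)\|\le s^{M_0}$, and on that ball*

$$\|J(s)^{-1}\Psi'(u,s)-I\|\le s,\qquad s^{M_0}\|J(s)^{-1}\|\le1. \tag{8}$$

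*Here $\Psi'$ is the Jacobian with respect to $u$.*

*Proof.* Fix a small $s$. By H2, these statements hold with $t$ in place of $s^{M_0}$ for all small $t$. They are definable in $(s,t)$, so Lemma 2.1 applies. ∎

**Lemma 3.2.** *Assume H1–H3 and let $M>M_0$. There are $r',c_1>0$ with the following property. If $r=r_k\le r'$ and $\|u^0-U(s)\|\le r^M$ at a node $s$, then $B$ is nonsingular and*

$$\|u^{M+1}-U(s)\|\le c_1r^D.$$

*Proof.* Choose $r'$ so small that Lemma 3.1 holds on $(0,r']$ and that, for $r\le r'$,

$$12mr\le1,\qquad 2r^M\le(r/D)^{M_0}.$$

Write $J=J(s)$ and $U=U(s)$. Since $r/D\le s\le r$, the first bound in (8) holds within distance $2r^M$ of $U$, and $\|J^{-1}\|\le r^{-M}/2$. By H3, an evaluation error multiplied by $J^{-1}$ has norm at most $r^{3M}/2$.

Put $E=J^{-1}B-I$. Integrating (8) along the segment from $u^0$ to $u^0+r^Me_j$ gives

$$\|Ee_j\|\le r+r^{2M}\le2r.$$

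Hence $\|E\|\le2mr\le1/6$. Therefore $B$ is nonsingular and $\|(I+E)^{-1}\|\le2$.

Suppose that $\|u^l-U\|\le r^M$, and let $\zeta$ be the error in the value of $\Psi(u^l,s)$. Then

$$(I+E)(u^{l+1}-U)=E(u^l-U)+\big[u^l-U-J^{-1}\Psi(u^l,s)\big]-J^{-1}\zeta .$$

By (8), the bracket has norm at most $r\|u^l-U\|$. Thus

$$\|u^{l+1}-U\|\le6mr\,\|u^l-U\|+r^{3M}\le r^M.$$

The estimate therefore holds at every step. Since $6mr\le1/2$, it gives

$$\|u^{M+1}-U\|\le(6mr)^{M+1}r^M+2r^{3M}\le\big((6m)^{M+1}+2\big)r^D.\qquad∎$$

**Theorem 3.1.** *Assume H1–H3 and let $M>M_0$. There is $\bar r>0$ such that, if $r_0\le\bar r$ and*

$$\max_{0\le s\le r_k}\|P_k(s)-U(s)\|\le r_k^M \tag{9}$$

*holds for $k=0$, then Algorithm 1 is well defined and (9) holds for all $k$. In particular, $P_k(0)$ converges R-quadratically to $U(0)$.*

*Proof.* Reduce $r'$ so that $U$ is analytic near $[0,r']$. Suppose that (9) holds and $r_k\le r'$. By Lemma 3.2, $P_{k+1}$ differs from $U$ by at most $c_1r_k^D$ at the nodes.

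Let $\Lambda$ be the Lebesgue constant on $[0,1]$ of the nodes $1/D,\dots,D/D$. It is unchanged by scaling. The interpolation remainder formula, applied to each component, gives for $0\le s\le r_k$

$$\|P_{k+1}(s)-U(s)\|\le c_2r_k^D,\qquad c_2=\Lambda c_1+\frac1{D!}\max_{[0,r']}\|U^{(D)}\|.$$

Take $\bar r=\min\{r',1/c_2\}$. Then $c_2r_k^D\le r_k^{2M}=r_{k+1}^M$, which proves (9) for $k+1$. ∎

**Remark.** With exact values, $B$ may also be changed by Broyden's least change secant update after each nonzero corrector step. By (8), the new error matrix satisfies $\|E_+\|\le\|E\|+m(\|E\|+r)$. Thus $\|E\|=O(r)$ during the $M+1$ steps, and Theorem 3.1 holds with different constants.

## 4 A globally convergent method without parameters

The parameters needed in Theorems 2.1 and 3.1 are unknown, but they can be taken from a countable set. We try them in turn and abandon a run when it fails a test.

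Fix an enumeration of all tuples $(R,a,b,\kappa,M,r_0,P_0)$ in which $R,a_j,b_j,M$ are positive integers, $\kappa\in\mathbb Q^m$, $r_0\in\mathbb Q\cap(0,\frac12]$, and $P_0$ has rational coefficients. Fix also a dense sequence $z_0,z_1,\dots$ in $\mathbb R^n$, obtained by sweeping the grids $\{i/l:i\in\mathbb Z,\ |i|\le l^2\}^n$ for $l=1,2,\dots$.

The method sees $f$ only through an oracle that returns a value $\tilde f(x)$ within a requested tolerance of $f(x)$. Exact evaluation is a special case.

**Algorithm 2.** Take the next tuple and run Algorithm 1 on $\Psi=\Theta-\kappa$, with $\Theta$ given by (5). In iteration $k$, request the tolerance

$$\tfrac12\,r_k^{4M}(r_k/D)^{\max_j b_j}. \tag{10}$$

Report $x_k=x(P_k(0))$ as the current approximation. Evaluate $\tilde f(x_k)$ and $\tilde f(z_k)$, and put $\mu_k=\min_{i\le k}\big(\tilde f(z_i)+r_i\big)$. Abandon the run and pass to the next tuple if a matrix $B$ is singular or if either of the following tests fails:

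$$\|x_{k+1}-x_k\|\le2r_k,\qquad \tilde f(x_k)\le\mu_k+2r_k. \tag{11}$$

The tolerance (10) is at most $r_k$, and it guarantees H3. Let $\hat x_N$ be the approximation available after $N$ evaluations, counting those of abandoned runs.

**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and subanalytic, and suppose that it attains its infimum. Then Algorithm 2 abandons only finitely many runs. Each iteration of the last run uses the same number of evaluations and a bounded number of arithmetic operations and comparisons. Its iterates satisfy*

$$\|x_k-x^*\|\le4\cdot2^{-2^k} \tag{12}$$

*for some global minimizer $x^*$. Consequently, there is $\tau>1$ such that*

$$\|\hat x_N-x^*\|\le\exp(-\tau^N)\qquad\text{for all large }N. \tag{13}$$

*Accuracy $\varepsilon$ requires $O(\log\log(1/\varepsilon))$ evaluations, each to $O(\log(1/\varepsilon))$ digits. The constants depend on $f$ and, for inexact values, on the oracle.*

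*Proof.* We first exhibit a tuple that is never abandoned. Choose $R,a,b,\kappa$ and $U$ by Theorem 2.1, and put $x^\circ=x(U(0))$. By continuity and Lemma 2.1, there is an integer $M>M_0$ such that, for small $r$,

$$\|x-x^\circ\|\le r^M\quad\Longrightarrow\quad f(x)\le f^*+r.$$

Choose a rational $r_0$ small enough for this implication and for Theorem 3.1. By the Weierstrass approximation theorem, some $P_0$ with rational coefficients satisfies (9) for $k=0$.

For this tuple, all matrices $B$ are nonsingular and $\|x_k-x^\circ\|\le r_k^M\le r_k$. This gives the first test in (11). The second holds because $\tilde f(x_k)\le f^*+2r_k$ and $\mu_k\ge f^*$.

Hence Algorithm 2 reaches a run that it never abandons, either for this tuple or for an earlier one. In that run, $r_{k+1}\le r_k/2$ and the first test holds for all $k$. So $x_k$ converges to a point $x^*$, and

$$\|x_k-x^*\|\le2\sum_{i\ge k}r_i\le4r_k\le4\cdot2^{-2^k}.$$

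Every tail of $(z_i)$ is dense, so $\mu_k\to f^*$. The second test gives $f(x_k)\le\mu_k+3r_k$, and therefore $f(x^*)=f^*$.

An iteration of the last run uses

$$\nu=2^n(2M+1)(2^n+M)+2$$

evaluations, where $M$ now belongs to that run. Its other work consists of linear solves and interpolation of fixed size. The abandoned runs use finitely many evaluations, so (13) holds for every $\tau\in(1,2^{1/\nu})$. Finally, (10) asks for $O(2^k)$ digits in iteration $k$, and (12) gives accuracy $\varepsilon$ at an index with $2^k=O(\log(1/\varepsilon))$. ∎

**Corollary 4.1.** *Let $\Phi:\mathbb R^n\to\mathbb R^p$ be continuous and subanalytic, with a zero. Applied to $\|\Phi\|$, Algorithm 2 converges to a zero of $\Phi$ at the rate (13). In particular, if $F$ is continuous and subanalytic and (1) is solvable, it converges at that rate to a solution of (1) when applied to $\|\Phi_\lambda\|$, for any $\lambda\in(0,4)$.*

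*Proof.* The functions $\|\Phi\|$ and $\|\Phi_\lambda\|$ are continuous and subanalytic, and they attain the minimum value $0$. ∎

## 5 Additional convergence results

### 5.1 Problems for which $n$ unknowns suffice

Theorem 2.1 also covers zeros that disappear under small perturbations. When solvability is stable, the tree is unnecessary.

Recall that $F$ is a *$P_0$ function* if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

**Theorem 5.1.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be continuous and subanalytic. Consider either of the following cases.*

*(a) The Brouwer degree $\deg(\Phi,O,0)$ is defined and nonzero for some bounded open set $O$. Put $\Theta(x,s)=\Phi(x)/s$.*

*(b) $\Phi$ is monotone and has a zero. Put $\Theta(x,s)=x+\Phi(x)/s$.*

*Run Algorithm 2 with the system (3), tuples $(q,\kappa,M,r_0,P_0)$, $f=\|\Phi\|$, $x_k=P_k(0)$, and $q$ in place of $\max_jb_j$. Then the conclusions of Theorem 4.1 hold, with $(2M+1)(n+M+1)+2$ evaluations of $\Phi$ per iteration.*

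*Case (a) includes $\Phi_\lambda$ when $F$ is a continuous subanalytic $P_0$ function and (1) has a nonempty bounded solution set.*

*Proof.* Let $\kappa\in(1,2)^n$. In case (a), the degree at $s\kappa$ is nonzero for small $s$, so $\Theta(x,s)=\kappa$ has a solution in $O$.

In case (b), $\Theta(\cdot,s)$ is continuous and strongly monotone, and hence onto. If $\Phi(\bar x)=0$, monotonicity shows that the solution of $\Theta(x,s)=\kappa$ satisfies $\|x-\bar x\|_2\le\|\kappa-\bar x\|_2$.

In both cases, Lemma 2.2 applies with a large bounded open box $\Omega$ and $W=\Omega\times(0,1)$. Along the path, $\Phi(U(s))=O(s^q)$, so $\Phi(U(0))=0$. The proof of Theorem 4.1 now applies with this path.

The last assertion follows by the weak univalence argument of [22]. Let $\Phi^\varepsilon$ be the map (2) formed with $F(x)+\varepsilon x$, where $\varepsilon>0$. The function $\varphi_\lambda$ is a norm minus a linear form, so it is subadditive. It is negative on the open positive quadrant. It therefore decreases strictly when both arguments increase strictly, and the $P_0$ property makes $\Phi^\varepsilon$ injective.

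Let $O$ be an open ball containing all solutions, and let $\bar x$ be one of them. As $\varepsilon\to0$, $\Phi^\varepsilon\to\Phi_\lambda$ uniformly on $\overline O$. Thus, for small $\varepsilon$,

$$\deg(\Phi_\lambda,O,0)=\deg(\Phi^\varepsilon,O,\Phi^\varepsilon(\bar x))=\pm1.\qquad∎$$

### 5.2 The form of the rate is optimal

The next theorem shows that the error cannot decrease faster than doubly exponentially throughout our class. It also shows that no single $\tau>1$ makes (13) valid for all problems. The case $q=1$ corresponds to the classical barrier of order two for analytic functions [23].

**Theorem 5.2.** *Let $q\ge1$ be odd and put $\tau=1+q^{-1/2}$. Consider any deterministic method that evaluates a scalar function exactly and reports an approximation $\hat x_N$ after $N$ evaluations. There is a subanalytic $\Phi:\mathbb R\to\mathbb R$, with all difference quotients in $[2/3,2]$, whose zero $x^*$ satisfies*

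$$|\hat x_N-x^*|\ge\exp(-c\,\tau^N)\qquad\text{for all }N.$$

*The constant $c$ depends only on $q$.*

*Proof.* We use the submultiplicative norm $\|\sum c_it^i\|_*=\sum|c_i|2^i$. Call a real power series $X$ *admissible* if

$$X(t)=t^q+c_0+\sum_{i\ge q}c_it^i,\qquad \|X-t^q\|_*\le\tfrac12,\qquad X(\pm1)=\pm1.$$

Then $|X'(t)-qt^{q-1}|\le\frac12qt^{q-1}$ on $[-1,1]$. Define $\Phi_X(X(t))=t^q$ for $|t|\le1$, and $\Phi_X(x)=x$ for $|x|\ge1$. This function is subanalytic, its difference quotients lie in $[2/3,2]$, and its zero is $X(0)$.

Put $\rho_k=\exp(-C(\tau^k-1))$ and $\eta_k=3\rho_{k+1}^q$, where $C$ will be chosen large. Suppose that $t_1,\dots,t_k$ satisfy $\rho_j\le|t_j|\le1$. Let

$$\omega_k(t)=(1-t^2)\prod_{j=1}^k(1-t/t_j),$$

let $T_k$ be the Taylor polynomial of $1/\omega_k$ at $0$ of degree $q-1$, and put $Q_k=\omega_kT_k$. Then $Q_k=1+O(t^q)$, and $Q_k$ vanishes at $\pm1,t_1,\dots,t_k$.

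We have $\|\omega_k\|_*\le5\prod_{j=1}^k(3/\rho_j)$. The coefficient of $t^i$ in $1/\omega_k$ has modulus at most $((k+2)/\rho_k)^i$. Hence, for some $A$ depending only on $q$,

$$\|Q_k\|_*\le A^{k+1}\rho_k^{1-q}\prod_{j=1}^k\rho_j^{-1}.$$

Since $q(\tau-1)=1/(\tau-1)=\sqrt q$, we have

$$q(\tau^{k+1}-1)-(q-1)(\tau^k-1)-\sum_{j=1}^k(\tau^j-1)=k+\sqrt q .$$

Thus $\eta_k\|Q_k\|_*\le3A^{k+1}e^{-C(k+1)}$. Choose $C$ so that, for all $k\ge0$,

$$\eta_k\|Q_k\|_*\le2^{-k-2},\qquad \eta_{k+1}\le\eta_k/8. \tag{14}$$

We now answer the queries, starting from $X_0=t^q$. After $k$ answers, the method names $\hat x_k$ and its next query $p$. Choose $\alpha_k\in\{-\eta_k,0,\eta_k\}$ so that $X_k(0)+\alpha_k$ is at distance at least $\eta_k/2$ from both points. This is possible because each point excludes at most one choice. Put

$$X_{k+1}=X_k+\alpha_kQ_k,$$

which is admissible by (14), and answer $\Phi_{X_{k+1}}(p)$.

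If $|p|\ge1$, set $t_{k+1}=1$. Otherwise, define $t_{k+1}\in(-1,1)$ by $X_{k+1}(t_{k+1})=p$. In this case

$$|t_{k+1}|^q\ge\tfrac23|p-X_{k+1}(0)|\ge\rho_{k+1}^q .$$

So the construction continues. Later corrections vanish at $t_{k+1}$ and therefore preserve this answer.

By (14), the series $X_k$ converge to an admissible $X$, and $\Phi_X$ agrees with every answer. Finally,

$$|\hat x_k-X(0)|\ge\frac{\eta_k}2-\sum_{i>k}\eta_i\ge\frac{\eta_k}3\ge\exp(-Cq\,\tau^{k+1}).\qquad∎$$

The same bound applies to the minimization of $|\Phi|$, and to the NCP with $F(x)=\Phi(x-2)$, whose only solution is $x^*+2$.

## 6 Conclusions

For continuous subanalytic data, the existence of a solution is enough for global and superlinear convergence from function values. This covers complementarity problems, systems of equations and unconstrained minimization, including singular and nonisolated solutions. The dependence $\log\log(1/\varepsilon)$ on the accuracy is optimal for deterministic methods, and the order of convergence must depend on the problem.

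These are statements about asymptotic evaluation complexity, and we report no numerical experiments. Algorithm 2 may spend a very long time on abandoned runs, and it does not certify that its current run is the last. A practical version would need to estimate $q$ and $M$ from the computed path, most plausibly in the setting of Theorem 5.1. We leave open whether exponentially many points are necessary in a reformulation such as Theorem 2.1, and whether the results extend to semialgebraic functions of $C^\infty$ data under a Hölder growth condition.
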